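\documentclass[12pt]{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SG}{{\cal S}_G}

\begin{document}

\title{A Short Proof of the Kieffer--Liao Distortion Formula for Trellis Coded Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite strongly connected aperiodic labelled graph defines a trellis
coded quantizer. For a finite alphabet memoryless source, Kieffer and Liao
expressed its asymptotic Hamming distortion through a stationary
distribution of the reduced Viterbi metrics. We reprove their theorem by
giving the Viterbi algorithm a random stationary initial metric, which makes
the expected cost exactly linear in the block length. The proof uses no
ergodic theorem, no extraction of limits, and no theorem on Markov chains.
It shows that every stationary distribution gives the right answer, with
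an error of $O(1/n)$ at block length $n$. A separate argument shows that the
stationary distribution is unique whenever all source letters have
positive probability.
\end{abstract}

\section{Introduction}

Fix a finite alphabet $A$ and a finite directed graph $G$ whose edges $e$
have labels $L(e)\in A$. We assume that $G$ is strongly connected and
aperiodic. Equivalently, there is an integer $k\geq 1$ such that every
vertex is joined to every vertex by a path of exactly $k$ edges; we fix the
least such $k$. For a word $w=x_1\cdots x_n$ over $A$ and a path
$\pi=(e_1,\dots,e_n)$ in $G$, let $d(w,\pi)$ be the number of indices $i$
with $x_i\neq L(e_i)$. Let $X_1,X_2,\dots$ be independent letters with a
common distribution $p$ on $A$, and put
\begin{equation}
D_n(G)=n^{-1}E\Big[\min_{\pi}d(X_1\cdots X_n,\pi)\Big],
\qquad D(G)=\lim_{n\to\infty}D_n(G),
\label{def}
\end{equation}
the minimum being over paths of length $n$. The existence of the limit will
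come out of the proof.

These numbers measure the performance of the trellis coded quantizer
\cite{MF} built on $G$, which replaces a source block by the labels of a
nearest path. Kieffer and Liao \cite[Theorem 1]{KL} showed how to obtain
$D(G)$ from a finite Markov chain, whose states are the metric vectors of the
Viterbi algorithm normalized to have minimum zero. Such chains had been
used for convolutional codes, in decoding by Burnashev and Cohn \cite{BC},
and in distortion calculations by Calderbank and Fishburn \cite{CF} and by
Best et al.\ \cite{Best}.

The proof in \cite{KL} follows the algorithm from the zero vector. It takes
the existence of $D(G)$ from the subadditive ergodic theorem, extracts a
stationary distribution by a passage to the limit, and refers to Markov
chain theory for uniqueness. Here we go in the opposite direction. We solve
the stationarity equations by linear algebra and start the algorithm from a
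solution. Each letter then has the same expected cost, while the change of
starting vector alters the total cost by at most $k$. This gives the
existence of $D(G)$, its value, and an error bound together. The observation
that solves the equations also proves the uniqueness clause. Thus all three
of the tools just listed drop out.

The devices we use are known. Averaging a one-step increment against a
stationary distribution is the idea of Furstenberg's formula for random
matrix products \cite{Fur}; max-plus versions appear in Resing et
al.\ \cite{Res} and Gaubert \cite{Gau}. It is also standard in max-plus theory
that a change of initial vector has a bounded effect. See Mairesse
\cite{Mai} and Merlet \cite{Mer}, where, in a more general setting, the growth
rate comes from subadditive ergodic theory and the stationary regime from
coupling under a memory loss condition. Taking the positive part of a fixed
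vector is a textbook argument for stochastic matrices. The bound in Lemma 1(a),
and the idea of looking at the last $k$ letters, are from \cite{KL}.
Our contribution is to assemble from these a short and complete proof of
the theorem of \cite{KL}, and to add Theorem 2, which shows that its
uniqueness hypothesis holds automatically when $p$ is positive on $A$.

\section{The Method}

Let ${\cal S}$ consist of the nonnegative integer vectors indexed by the
vertices of $G$. Inequalities between vectors, and the addition of a scalar to
a vector, are meant componentwise. Write $o(\pi)$ for the initial vertex of a
path $\pi$; a path of length zero is a single vertex. For $s\in{\cal S}$ and a
word $w$ of length $n\geq 0$, define $V(s,w)\in{\cal S}$ by
\begin{equation}
V(s,w)(v)=\min\{s(o(\pi))+d(w,\pi):\ \pi\text{ has length $n$ and ends at }v\}.
\label{path}
\end{equation}
Let $m(s,w)$ be the least component of $V(s,w)$, and let
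$\tilde V(s,w)=V(s,w)-m(s,w)$. On single letters, $V$ and $\tilde V$ are the
Viterbi operator and the reduced Viterbi operator of \cite{KL}. The minimum
in (\ref{def}) is $m(0,X_1\cdots X_n)$.

Cutting a path in two gives, for words $u$ and $w$,
\[
V(s,uw)=V(V(s,u),w)=m(s,u)+V(\tilde V(s,u),w),
\]
and hence
\begin{equation}
m(s,uw)=m(s,u)+m(\tilde V(s,u),w),\qquad
\tilde V(s,uw)=\tilde V(\tilde V(s,u),w).
\label{split}
\end{equation}
The {\it states} are the members of
$\SG=\{\tilde V(0,w): w\text{ a word}\}$. By (\ref{split}), these are the
vectors reachable from $0$ under the maps $\tilde V(\cdot,x)$, $x\in A$, as
in \cite{KL}. Every state vanishes at some vertex.

\begin{lemma}
Let $s\in\SG$ and $x\in A$.
\begin{description}
\item[(a)] We have $0\leq s\leq k$. In particular, $\SG$ is finite.
\item[(b)] The number $m(s,x)$ is $1$ if $V(s,x)\notin\SG$, and is $0$ otherwise.
\end{description}
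\end{lemma}

{\it Proof.} (a) Write $s=\tilde V(0,w)$. If $w$ has fewer than $k$ letters,
then $s\leq V(0,w)\leq k$. Otherwise $s=\tilde V(t,u)$, where $t$ is a state
and $u$ consists of the last $k$ letters of $w$. Every vertex can be reached in
$k$ steps from a zero of $t$, so $s\leq V(t,u)\leq k$ by (\ref{path}).

(b) An edge leaving a zero of $s$ shows that $m(s,x)\in\{0,1\}$. If the value is
$0$, then $V(s,x)=\tilde V(s,x)$ is a state. If it is $1$, then $V(s,x)$ has no
zero and is not a state.

\medskip

Write $s\to s'$ if $\tilde V(s,x)=s'$ for some letter $x$ with $p(x)>0$. A
nonempty set of states is {\it closed} if no arrow leaves it. A {\it closed
class} is a minimal closed set, or equivalently an irreducible one. The
condition $p(x)>0$ is left unstated in \cite{KL}. It matters only for the
uniqueness clause, which would be false without it (see Section 3).

The next theorem contains Theorem 1 of \cite{KL}, where (\ref{formula}) is
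asserted for some solution of (\ref{stat}).

\begin{theorem}
The equations
\begin{equation}
q(s')=\sum_{\{(s,x)\in\SG\times A\,:\,\tilde V(s,x)=s'\}}q(s)p(x),
\qquad s'\in\SG,
\label{stat}
\end{equation}
are satisfied by at least one probability distribution $q$ on $\SG$, and by
exactly one if there is only one closed class. The limit $D(G)$ exists, and
for every such $q$,
\begin{equation}
D(G)=\sum_{\{(s,x)\in\SG\times A\,:\,V(s,x)\notin\SG\}}q(s)p(x).
\label{formula}
\end{equation}
Moreover, $D(G)-k/n\leq D_n(G)\leq D(G)$ for all $n\geq 1$.
\end{theorem}

{\it Proof.} Equations (\ref{stat}) say that $qP=q$, where $P$ is the finite
matrix with entries $P(s,s')=\Pr[\tilde V(s,X_1)=s']$, whose rows sum to $1$.
For a real row vector $r$, let $r^+=\max(r,0)$. Then
\begin{equation}
rP=r\quad\Longrightarrow\quad r^+P=r^+,
\label{plus}
\end{equation}
because $r^+P\geq\max(rP,0)=r^+$ and the two sides have the same sum.

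The matrix $P-I$ has zero row sums, so it is singular, and $rP=r$ for some
$r\neq 0$. Changing the sign of $r$ if necessary, we have $r^+\neq 0$.
Normalizing $r^+$ gives a distribution $q$ satisfying (\ref{stat}). If $q'$ is a
different one, then $(q-q')^+$ and $(q'-q)^+$ are nonzero, have disjoint
supports, and are fixed by $P$, by (\ref{plus}). Both supports are closed,
since a fixed vector $r\geq 0$ satisfies $r(s')\geq r(s)P(s,s')$. So there are at
least two closed classes.

Now let $q$ be any distribution satisfying (\ref{stat}). Let $S$ have
distribution $q$ and be independent of the source, and put
\[
a_n=E[m(S,X_1\cdots X_n)].
\]
By Lemma 1(b), $a_1$ is the right side of (\ref{formula}). The state
$\tilde V(S,X_1)$ again has distribution $q$ and is independent of
$(X_2,X_3,\dots)$. Hence (\ref{split}), with $u=X_1$ and $w=X_2\cdots X_n$, gives
$a_n=a_1+a_{n-1}$, so that $a_n=na_1$. Since $0\leq S\leq k$, definition
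(\ref{path}) gives $m(0,w)\leq m(S,w)\leq m(0,w)+k$ for every word $w$. Taking
$w=X_1\cdots X_n$ and averaging, we get
\[
nD_n(G)\ \leq\ na_1\ \leq\ nD_n(G)+k.
\]
Division by $n$ proves the remaining assertions.

\medskip

The theorem of Kieffer and Liao is now proved. The following supplement removes
the need to test its uniqueness hypothesis when $p$ is positive. The extremal
choice in the proof resembles the choice of a smallest reachable set of vertices
in the study of synchronizing words (compare \cite[Section 3.3]{LM}).

\begin{theorem}
If $p(x)>0$ for all $x\in A$, then there is exactly one closed class, and so
exactly one probability distribution satisfies {\rm(\ref{stat})}.
\end{theorem}

{\it Proof.} Choose a state $t=\tilde V(0,w)$ whose components have the largest
possible sum, and a path $\pi$ with $d(w,\pi)=m(0,w)$. Let $s$ be any state, and
let $u$ be the word of labels along a path from a zero of $s$ to $o(\pi)$. Then
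$s'=V(s,u)$ vanishes at $o(\pi)$, so $s'=\tilde V(s,u)$. By (\ref{path}),
\[
V(s',w)\geq V(0,w),\qquad m(s',w)\leq d(w,\pi)=m(0,w).
\]
Subtraction gives $\tilde V(s,uw)=\tilde V(s',w)\geq t$, and the choice of $t$
forces equality. Thus a sequence of arrows leads from any state to $t$, and every
closed class contains $t$. As distinct closed classes are disjoint, there is only
one.

\section{Example: de Bruijn graph on two vertices}

Let $A=\{a,b,c\}$, with letter probabilities $\alpha,\beta,\gamma$. Let $G$ have
vertices $1$ and $2$, a loop labelled $a$ at each vertex, an edge from $1$ to $2$
labelled $b$, and an edge from $2$ to $1$ labelled $c$. Here $k=1$. Writing a
vector $s$ as $s(1)s(2)$, we find $\SG=\{00,01,10\}$, with the following values of
$V(s,x)$:
\[
\begin{array}{c|ccc}
s & x=a & x=b & x=c\\ \hline
00 & 00 & 10 & 01\\
01 & 01 & 10 & 11\\
10 & 10 & 11 & 01
\end{array}
\]
The only entry that is not a state is $11$, which reduces to $00$.

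Suppose first that $\beta+\gamma>0$. Equations (\ref{stat}) at the states $10$ and
$01$ read
\[
q(10)=\alpha q(10)+\beta\,(1-q(10)),\qquad
q(01)=\alpha q(01)+\gamma\,(1-q(01)).
\]
Hence $q(10)=\beta/(2\beta+\gamma)$ and $q(01)=\gamma/(\beta+2\gamma)$, and
(\ref{formula}) gives
\[
D(G)=\beta q(10)+\gamma q(01)
=\frac{\beta^2}{2\beta+\gamma}+\frac{\gamma^2}{\beta+2\gamma}.
\]
For equiprobable letters, $D(G)=2/9$, and $2/9-1/n\leq D_n(G)\leq 2/9$ at every
block length $n$.

Suppose instead that $\alpha=1$. Then $P$ is the identity matrix. Every
distribution satisfies (\ref{stat}), and each gives $D(G)=0$. If arrows were also
drawn for the letters $b$ and $c$, which never occur, the three states would form a
single closed class. This is why the uniqueness clause must count only letters of
positive probability.

\end{document}
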